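# Strategically Simple Voting Mechanisms: A Complete Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Börgers and Li call a mechanism strategically simple if agents can find optimal strategies without forming higher-order beliefs. We classify these mechanisms in their voting model, for any number of agents and alternatives. The model has finite deterministic mechanisms without redundant strategies, and unrestricted strict preferences and beliefs. With four or more possible outcomes, every strategically simple mechanism is a delegation mechanism: one agent selects a dominant strategy mechanism for the others. With three outcomes there is exactly one further family, which we construct. With two outcomes, the strategically simple mechanisms are committees whose ties are settled by arbiters. Consequently, with at least three outcomes, the only anonymous strategically simple mechanism is a single mechanism for two agents, and the only efficient ones have a fixed or an appointed dictator.

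## 1. Introduction

The Gibbard–Satterthwaite theorem says that a voting mechanism with at least three outcomes is dictatorial if voters never need beliefs about each other. Börgers and Li (2019) ask what a designer gains by allowing one layer of beliefs. In their *strategically simple* mechanisms, an agent may have to estimate what the others want, and may rely on them to avoid dominated strategies. She never has to estimate what they believe.

One way to achieve this is delegation. A chair might pick two alternatives and put them to a majority vote of the other agents. The voters have dominant strategies, and the chair needs only a belief about their preferences. Börgers and Li call such mechanisms *type 1*.

They also discover *type 2* mechanisms, in which several agents need beliefs. For two agents and three alternatives there are exactly two. One of them is anonymous, which suggests that first-order beliefs might reconcile simple incentives with equal treatment of voters. The classification for more agents or more alternatives was left open.

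This paper gives that classification. We work in their voting model: mechanisms are finite and deterministic, all strict preferences and all beliefs are possible, and every strategy is undominated for some preference.

Our main result, Theorem 1, is a counterpart of the Gibbard–Satterthwaite theorem for strategic simplicity. *With at least four possible outcomes, a mechanism is strategically simple if and only if it is a delegation mechanism.* Thus, as soon as two agents sometimes need first-order beliefs, first-order beliefs are sometimes not enough.

The theorem also lists all exceptions with three outcomes. They form one family, which we call ratification mechanisms. Two agents play the anonymous mechanism of Börgers and Li, except that one kind of vote by one of them counts only if the remaining agents ratify it. The two known type 2 mechanisms are the cases in which ratification is automatic and in which it is impossible. Theorem 2 treats two outcomes.

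The classification shows how far strategic simplicity can go when there are at least three outcomes. With three or more agents it is incompatible with anonymity. If undominated play must be Pareto efficient, it permits only dictatorship and the appointment of a dictator by another agent.

Section 2 gives definitions, and Section 3 constructs the ratification mechanisms. Section 4 states the classification, and Section 5 applies it. Sections 6 and 7 discuss related work and open questions. The proofs of the theorems are in the appendices.

## 2. Definitions

The agents are $I=\{1,\dots,n\}$, with $n\ge2$. A mechanism consists of finite strategy sets $S_i$ and an outcome function $g:S=\prod_iS_i\to A$. Alternatives that are never chosen play no role, so we take $g$ to be onto.

A preference is a linear order on $A$, and every such order is possible. We write $P,Q$ for preferences and $R=(R_1,\dots,R_n)$ for profiles. The $P$-best element of $B\subseteq A$ is $\max_PB$, and $\operatorname{top}(P)=\max_PA$. With three alternatives, $cba$ denotes the preference that ranks $c$ first and $a$ last.

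Let $UD_i(P)$ be the set of strategies of agent $i$ that are not weakly dominated by a pure strategy given $P$. Following Börgers and Li, we exclude redundant strategies throughout:

- No two strategies of an agent are duplicates, that is, give the same outcome against all strategies of the others.
- Every strategy of agent $i$ belongs to $UD_i(P)$ for some $P$.

When we construct a mechanism, any duplicates are understood to be identified.

A first-order belief is a distribution over the other agents' von Neumann–Morgenstern utility functions, which have no indifferences. A belief about their strategies is compatible with it if the two are marginals of a joint distribution under which nobody plays a weakly dominated strategy. A mechanism is **strategically simple** if, for every utility function and every first-order belief, each agent has an undominated strategy that is optimal against all compatible beliefs.

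We use this definition only through the following result.

**Fact 1** (Börgers and Li 2019, Theorem 1, for the unrestricted domain). *A mechanism is strategically simple if and only if, for every profile $R$, the restriction of $g$ to $\prod_iUD_i(R_i)$ depends on the strategy of at most one agent.*

We call $\prod_iUD_i(R_i)$ the *box* at $R$. An agent is *active* at $R$ if the outcome on this box does depend on her strategy. A strategically simple mechanism is of type 1 if at most one agent is ever active, and of type 2 otherwise.

A strategy is *dominant* if it is a best reply to all strategies of the others. Agent $i$ has one at $P$ exactly when $UD_i(P)$ is a singleton.

**Definition 1.** A mechanism is a *delegation mechanism* if there is an agent $d$, the delegate, such that every other agent has a dominant strategy for every preference.

Each strategy of the delegate then selects a dominant strategy mechanism for the others. Delegation mechanisms are strategically simple by Fact 1. They are exactly the type 1 mechanisms, as in Theorem 2 of Börgers and Li. Indeed, two members of $UD_i(P)$ give different outcomes in some box, and $i$ is active there.

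The only other result that we use is the following.

**Fact 2** (Gibbard 1973; Satterthwaite 1975). *Suppose a finite game form has at least three possible outcomes, and every agent has a dominant strategy for every linear order. Then some agent can enforce each possible outcome, whatever the others do.*

## 3. An Example

The following table is Mechanism A of Börgers and Li. Agent 1 chooses a row and agent 2 a column.

| | $a$ | $b^+$ | $b^-$ | $c^+$ | $c^-$ |
|---|---|---|---|---|---|
| $a$ | $a$ | $a$ | $a$ | $a$ | $a$ |
| $b^+$ | $a$ | $b$ | $b$ | $a$ | $b$ |
| $b^-$ | $a$ | $b$ | $b$ | $c$ | $b$ |
| $c^+$ | $a$ | $a$ | $c$ | $c$ | $c$ |
| $c^-$ | $a$ | $b$ | $b$ | $c$ | $c$ |

They read $a$ as a default, and $+$ and $-$ as strong and weak votes. Now add further agents, and let agent 1's strong vote for $c$ stand only if a majority of them approve it. Otherwise it counts as a vote for $a$. More generally, agent 1 might choose among several approval rules.

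**Definition 2.** Let $\mathcal F$ be a possibly empty set of nondecreasing functions $f:\{0,1\}^{n-2}\to\{0,1\}$, none identically zero and no two pointwise comparable. The *ratification mechanism* for $\mathcal F$ is as follows.

- Agents $3,\dots,n$ cast votes $v\in\{0,1\}^{n-2}$.
- Agent 2 chooses a column of Mechanism A.
- Agent 1 chooses one of the rows $a,b^+,b^-,c^-$, or a strategy $c_f^+$ with $f\in\mathcal F$. This strategy counts as row $c^+$ if $f(v)=1$, and as row $a$ otherwise.

If $\mathcal F$ consists of the constant function 1, this is Mechanism A. If $\mathcal F=\emptyset$, columns $b^+$ and $b^-$ coincide, and it is Mechanism B of Börgers and Li. For $n=2$ these are the only possibilities.

**Proposition 1.** *Every ratification mechanism is strategically simple and of type 2.*

*Proof.* Agents $3,\dots,n$ can only move the outcome between $a$ and $c$. It is dominant for them to vote 1 exactly when they prefer $c$ to $a$.

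For agents 1 and 2, strategy $a$ is dominant when $a$ is ranked first, $b^+$ is dominant at $bac$, and $b^-$ is dominant at $bca$. For agent 2, $c^+$ is dominant at $cab$, and $UD_2(cba)=\{c^+,c^-\}$.

When agent 1 ranks $c$ first, row $c^-$ dominates rows $b^+$ and $b^-$. Her undominated strategies therefore count as rows $a$, $c^+$ or $c^-$. Each of these rows has equal entries in columns $c^+$ and $c^-$. So the condition in Fact 1 holds when agent 1 ranks $c$ first and agent 2 has preference $cba$. At every other profile, at most one agent has several undominated strategies.

Finally, $c^-$ and all $c_f^+$ belong to $UD_1(cba)$. Only $c^-$ obtains $b$ against column $b^+$ and $c$ against column $c^-$. A strategy that matches $c_f^+$ against column $b^-$ whenever $f(v)=1$ must be $c_{f'}^+$ with $f'\ge f$. Hence no strategy is redundant, and agent 1 has no dominant strategy at $cba$ if $\mathcal F\neq\emptyset$. If $\mathcal F=\emptyset$, then $UD_1(cab)=\{a,c^-\}$. In both cases the mechanism is of type 2. ∎

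## 4. Characterization

Both theorems refer to the model of Section 2 and hold for every $n\geq 2$.

**Theorem 1.**

1. *If $|A|\ge4$, a mechanism is strategically simple if and only if it is a delegation mechanism.*
2. *If $|A|=3$, a mechanism is strategically simple if and only if it is a delegation mechanism or, up to relabeling of agents, strategies and alternatives, a ratification mechanism.*

The reason for the threshold is easiest to see with two agents. Call a pair $(x,y)$ of distinct alternatives a *dispute* if agent 1 cannot enforce $x$ and agent 2 cannot enforce $y$. We show that each dispute has a *leader*, an agent whom it leaves without a dominant strategy at certain preferences. We then show that disputes with a common coordinate have the same leader.

Any two disputes are linked by a chain of such steps, with one exception. There may be just three alternatives, one of which, $a$, both agents can enforce. The disputes are then $(b,c)$ and $(c,b)$, and their leaders may differ. This is what happens in Mechanisms A and B.

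With more agents, we apply this argument to divisions of the agents into two sides. That alone is not enough, because an agent's strategic problem can disappear when her opponents are merged. Appendix B therefore determines which strategies can be undominated for the same preference. It then shows that an agent who leads all disputes against the rest leaves everyone else with dominant strategies.

For two outcomes, let $A=\{0,1\}$.

**Definition 3.** A *committee with arbiters* is given by the following data.

1. A nondecreasing function $\varphi:\{0,1\}^n\to\{0,\frac12,1\}$. A vote profile $\theta$ with $\varphi(\theta)=\frac12$ is a *tie*.
2. An agent, the *arbiter*, for each tie. Ties that differ in one vote have the same arbiter.
3. For each agent $i$ and vote $v$, a nonempty set $H_i^v$ of pairwise incomparable nondecreasing functions
$$h:\{\theta_{-i}:(v,\theta_{-i})\text{ is a tie with arbiter }i\}\to\{0,1\}.$$
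On the intersection of their domains, every member of $H_i^0$ lies weakly below some member of $H_i^1$, and every member of $H_i^1$ lies weakly above some member of $H_i^0$.

Agent $i$ submits a vote $\theta_i$ and a function $h_i\in H_i^{\theta_i}$. At a tie with arbiter $i$ the outcome is $h_i(\theta_{-i})$. Otherwise it is $\varphi(\theta)$.

**Theorem 2.** *If $|A|=2$, a mechanism is strategically simple if and only if it is a committee with arbiters.*

These committees can be of type 2. With four agents, let $\varphi=1$ when at least three vote 1. Let agent 1 arbitrate the ties $1100$ and $1010$, let agent 2 arbitrate the ties $0110$ and $0101$, and let $\varphi=0$ elsewhere. An arbiter who votes 1 chooses which one of her two ties is settled in favor of 1. Neither has a dominant strategy when she prefers 1.

## 5. Anonymity and Efficiency

A mechanism is *anonymous* if all agents have the same strategy set and $g$ is invariant under permutations of its arguments.

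**Corollary 1.** *Let $|A|\ge3$. Up to relabeling, the only anonymous strategically simple mechanism is Mechanism A, with two agents and three alternatives.*

*Proof.* Suppose all agents always have dominant strategies. By Fact 2 and anonymity, every agent can then enforce every outcome, which is impossible. So at some preference one agent, and hence every agent, lacks a dominant strategy. By Theorem 1, the mechanism is a ratification mechanism with $n=2$. Mechanism B is not anonymous, since agent 1 has a dominant strategy at $cba$ and agent 2 does not. ∎

A mechanism is *efficient* if, at every profile, every outcome in the box is Pareto efficient in $A$. It is a *dictatorship* if one agent can enforce every alternative. It is an *appointment mechanism* if it is a delegation mechanism in which each strategy of the delegate enables some other agent to enforce every alternative in $A$.

**Corollary 2.** *Let $|A|\ge3$. A strategically simple mechanism is efficient if and only if it is a dictatorship or an appointment mechanism.*

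The proof is in Appendix C.

## 6. Related Literature

The closest result is Proposition 3 of Börgers and Li (2019), which is the case $n=2$, $|A|=3$ of Theorem 1. Our proof does not use it. Their supplement proves it by reconstructing the outcome table from the menus that strategies offer, and parts (a) and (b) of our Lemma A.1 extend their observations on menus to groups. We know of no earlier classification of type 2 voting mechanisms beyond that case. Li (2024) surveys strategic simplicity and other notions of simplicity.

Several of our tools come from the theory of strategy-proofness. Menus are the option sets of Barberà and Peleg (1990). Merging agents with a common preference is a standard device, used for example by Sen (2001). The spread of leadership across disputes resembles the spread of decisiveness in proofs of Arrow's theorem. Lemma A.2 is an instance of the tightness of Nash-solvable two-person game forms (Gurvich 1975).

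Appointment mechanisms are the kingmaker mechanisms of Hurwicz and Schmeidler (1978). Börgers (1991) studies efficiency under undominated play without a simplicity requirement. Bade and Gonczarowski (2017) characterize binary voting under obvious strategy-proofness, a requirement stronger than dominant strategies.

## 7. Discussion

Börgers and Li ask for conditions under which every strategically simple mechanism is of type 1. They also ask for a refinement that removes the type 2 mechanisms. On the voting domain, four possible outcomes are a sufficient condition, and no refinement is then needed. The designer's problem reduces to choosing a delegate and a list of dominant strategy mechanisms. By Fact 2, each item on the list either has at most two outcomes or lets one agent choose from a fixed set.

Our proofs move alternatives freely to the top and bottom of preferences, so they do not cover restricted domains such as the single-peaked domain. Nor do they cover lotteries, or mechanisms in which second-order beliefs are allowed to matter. Corollary 1 shows that anonymous voting by three or more agents over three or more outcomes requires some such departure from the model.

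## Appendix A. Menus and Disputes

In Appendices A and B, $|A|\ge3$. We write $(x,y,\dots)$ for any preference with $x$ first and $y$ second, and $(x,\dots,y)$ for any preference with $x$ first and $y$ last.

A **system** is a finite onto game form $g:S\to A$ together with a *class* $C_i(P)\subseteq S_i$ for each agent and preference, such that:

**(S1)** For every $P$ and $s_i$, some $s_i'\in C_i(P)$ is at least as good as $s_i$ under $P$ against every $s_{-i}$.

**(S2)** On each box $\prod_iC_i(R_i)$, $g$ depends on the strategy of at most one agent. If there is such an agent, she is *active* at $R$.

A strategically simple mechanism is a system with $C_i=UD_i$. A general system may have redundant strategies, and its classes may contain dominated strategies.

For a group $J$, put $C_J(Q)=\prod_{j\in J}C_j(Q)$. Applying (S1) to one member at a time shows that (S1) holds for groups. Two operations therefore produce new systems.

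- *Merging* treats a group $J$ as one agent, with strategy set $S_J$ and classes $C_J(Q)$.
- *Freezing* fixes a strategy $s\in C_d(P)$ and removes agent $d$. The new set of alternatives is $B=g(s,S_{-d})$. A preference on $B$ is identified with its extension that ranks $A\setminus B$ last, in a fixed order.

The *range* of a strategy is $\rho(s_i)=g(s_i,S_{-i})$. The strategy *enforces* $x$ if its range is $\{x\}$, and *excludes* $x$ if $x\notin\rho(s_i)$. Let $E_i$ be the set of alternatives that $i$ can enforce, and put
$$U_i(P)=\bigcup_{s\in C_i(P)}\rho(s),\qquad X_i(P)=U_i(P)\setminus\bigcap_{s\in C_i(P)}\rho(s).$$
By (S1), $\operatorname{top}(P)\in U_i(P)$. The *menu* of a group $J$ against $s_{-J}$ is $M_J(s_{-J})=g(S_J,s_{-J})$.

**Lemma A.1.** *Fix a group $J$ and preferences $R_{-J}$, and let $s_{-J}$ vary over $\prod_{k\notin J}C_k(R_k)$. Consider the profile in which all members of $J$ have preference $Q$.*

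*(a) We have $\max_Qg(C_J(Q),s_{-J})=\max_QM_J(s_{-J})$. If no member of $J$ is active, then $g(s)=\max_QM_J(s_{-J})$ on the box.*

*(b) An agent $k\notin J$ is active if and only if $\max_QM_J(s_{-J})$ depends on $s_k$.*

*(c) The menu $M_J(s_{-J})$ depends on the strategy of at most one agent.*

*Proof.* Part (a) follows from (S1). It implies (b) if no member of $J$ is active. If a member of $J$ is active, then neither $g$ nor $\max_QM_J$ depends on $s_{-J}$, so (b) holds again.

For empty $J$, part (c) is (S2). Otherwise, apply (b) with $z$ ranked first. This shows that whether $z\in M_J$ depends on at most one agent. Suppose that membership of $z$ depends on $k$, and membership of $w$ depends on $l\ne k$. Take $Q=(z,w,\dots)$. Then $\max_QM_J$ depends on $s_k$. When $s_k$ is chosen so that $z$ is absent, it also depends on $s_l$. This contradicts (b) and (S2). ∎

We will often use the following consequence: if $k\notin J$ is active, then the whole menu of $J$ is a nonconstant function of $s_k$ alone.

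For the rest of this appendix the system has two agents. All statements also hold with their roles exchanged. Lemma A.1 gives three facts.

**(A1)** Agent 1 is active at $(P,Q)$ if and only if $\max_QU_1(P)\in X_1(P)$.

**(A2)** Suppose she is, and put $O=\{\max_Q\rho(s):s\in C_1(P)\}$. Then every $t\in C_2(Q)$ satisfies $O\subseteq\rho(t)$ and $\max_P\rho(t)=\max_PO$.

**(A3)** In particular, if $y\in X_1(P)$ for some $P$, then $y\notin X_2(Q)$ whenever $\operatorname{top}(Q)=y$.

**Lemma A.2.** *Agent 1 can exclude $y$ if and only if $y\notin E_2$.*

*Proof.* If she can exclude $y$, agent 2 cannot enforce it. Suppose she cannot, and take $P=(\dots,y)$ and $Q=(y,\dots)$. By (A1) she is not active at $(P,Q)$, and by (S1) we have $g(s,t)=y$ somewhere in the box. Thus $y=\max_P\rho(t)$, so $t$ enforces $y$. ∎

A **dispute** is a pair $(x,y)$ with $x\ne y$, $x\notin E_1$ and $y\notin E_2$. For $x\neq y$ such that $i$ cannot enforce $x$ and can exclude $y$, we write:

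- $x\sqsubseteq_iy$ if every strategy of $i$ with $x$ in its range also has $y$ in its range;
- $x\triangleright_iy$ if, for every $P=(x,y,\dots)$, we have $y\in U_i(P)$, and some member of $C_i(P)$ has $x$ but not $y$ in its range;
- $x\to_iy$ if either of these holds.

Agent 1 **leads** the dispute $(x,y)$ if $x\to_1y$. Agent 2 leads it if $y\to_2x$. We record one more fact.

**(A4)** If $x\sqsubseteq_iy$, then $x,y\in X_i(P)$ for every $P=(x,\dots,y)$. If $x\to_iy$, then some $P$ with top $x$ has $y\in X_i(P)$ and $|U_i(P)|\ge3$.

For the first statement, (S1) gives one member of $C_i(P)$ whose range contains $x$, and hence $y$. It gives another that excludes $y$, and hence $x$. For the second, a strategy that excludes $y$ does not enforce $x$, so its range contains a third alternative.

**Lemma A.3.** *Every dispute has a leader.*

*Proof.* Suppose that neither $x\sqsubseteq_1y$ nor $y\sqsubseteq_2x$. Call $P=(x,y,\dots)$ *firm* if some member of $C_1(P)$ has $x$ but not $y$ in its range. Define firmness of $Q=(y,x,\dots)$ for agent 2 symmetrically.

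Suppose some such $P$ and $Q$ both fail to be firm. By symmetry, assume that agent 2 is not active at $(P,Q)$. Every outcome in the box is then $\max_Q\rho(s)$ for some $s\in C_1(P)$. This is never $x$, because $P$ is not firm. But some $t\in C_2(Q)$ has $y$ in its range, and therefore also $x$. By (S1), $x$ occurs in the box, a contradiction.

So all such $P$ are firm, or all such $Q$ are. Assume the former. Since $y\sqsubseteq_2x$ fails, some strategy of agent 2 has $y$ but not $x$ in its range. Agent 1's best outcome against it is $y$, so $y\in U_1(P)$ for every $P=(x,y,\dots)$. Hence $x\triangleright_1y$. ∎

**Lemma A.4.** *Each dispute has only one leader, and disputes with a common coordinate have the same leader.*

*Proof.* By symmetry, it suffices to rule out that $x\to_1y$ and $y\to_2z$, where $z=x$ is allowed. Choose $P_0$ with top $x$ and $y\in X_1(P_0)$, taking $P_0=(x,y,\dots)$ if $x\triangleright_1y$. Agent 1 is active at $(P_0,Q)$ whenever $\operatorname{top}(Q)=y$.

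By (A3) and (A4), $y\sqsubseteq_2z$ is impossible. So $y\triangleright_2z$, and $z\in X_2(Q)$ for every $Q=(y,z,\dots)$. If $z=x$, both agents are active at $(P_0,Q)$. Hence $z\ne x$.

Take $Q=(y,z,\dots,x)$. Since $x\notin E_1$, no range of agent 1 has $x$ as its $Q$-best element. Then (A2) at $(P_0,Q)$ gives $x\notin U_2(Q)$. By (A1), agent 2 is active at $(P,Q)$ for every $P=(x,z,\dots)$. It remains to find such a $P$ with $y\in X_1(P)$, since agent 1 would then be active too.

If $x\sqsubseteq_1y$, take $P=(x,z,\dots,y)$.

If $x\triangleright_1y$, take $P=(x,z,y,\dots)$. Some $t\in C_2(Q)$ has $y$ in its range and excludes both $z$ and $x$, so $y\in U_1(P)$. Now let $Q'=(y,x,\dots)$. By (A2) at $(P_0,Q')$, every member of $C_2(Q')$ has $x$ in its range. So agent 2 is not active at $(P,Q')$, and $x$ occurs in that box. Thus $x=\max_{Q'}\rho(s)$ for some $s\in C_1(P)$. This $s$ excludes $y$, so $y\in X_1(P)$. ∎

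**Lemma A.5.** *One of the following holds.*

*(i) One agent can enforce every alternative.*

*(ii) There are disputes, and one agent leads them all.*

*(iii) The alternatives can be named so that $A=\{a,b,c\}$, $E_1=E_2=\{a\}$, $c\to_1b$ and $c\to_2b$.*

*Proof.* Suppose (i) fails. If $E_1=\emptyset$, there are disputes. Any two of them, $(x,y)$ and $(x',y')$, are linked through $(w,y)$ and $(w,y')$ for some $w\notin\{y,y'\}$. So (ii) holds by Lemma A.4. The case $E_2=\emptyset$ is symmetric.

If both sets are nonempty, then $E_1=E_2=\{a\}$ for some $a$. If $|A|\ge4$, the same argument works with $w\notin\{a,y,y'\}$. If $|A|=3$, there are two disputes, and (iii) describes the case in which their leaders differ. ∎

**Lemma A.6.** *If $X_2(Q)\ne\emptyset$ and $q=\operatorname{top}(Q)\notin E_2$, then agent 2 leads some dispute.*

*Proof.* Suppose that agent 1 leads every dispute. If $w\in X_2(Q)\setminus\{q\}$, then $(w,q)$ is a dispute. So some $P$ with top $w$ has $q\in X_1(P)$, and both agents are active at $(P,Q)$. Hence $X_2(Q)=\{q\}$.

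By (A3) and (A4), there is then no dispute $(x,q)$. So $E_1=A\setminus\{q\}$, and the ranges of the members of $C_2(Q)$ are $A$ and $A\setminus\{q\}$. Apply (A2) with the roles exchanged. Whenever $\operatorname{top}(P)=q$, every member of $C_1(P)$ has the first two alternatives of $P$ in its range. This rules out both $q\sqsubseteq_1y$ and $q\triangleright_1y$, although $(q,y)$ is a dispute for every $y\ne q$. ∎

## Appendix B. Proof of Theorem 1

Sufficiency follows from Fact 1 and Proposition 1. For necessity, fix a strategically simple mechanism, with classes $UD_i(P)$. For an individual agent $i$, disputes and the relations $\sqsubseteq_i,\triangleright_i,\to_i$ refer to the system in which all other agents are merged into one side, denoted $-i$.

We use three observations.

**(B1)** Suppose that $t,t'\in UD_k(Q)$ give different outcomes against $s_{-k}$. Then $k$ is active in a box that contains these strategies. For any other agent $i$, the two outcomes are therefore the best elements of her two menus under one preference. In particular, members of a class that always give $i$ the same menu are equal.

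**(B2)** If $\operatorname{top}(Q)\in E_k$, then $UD_k(Q)$ is a singleton.

**(B3)** Fix preferences and undominated strategies for the agents outside a group $K$. Suppose no member of $K$ is active, whatever the preferences in $K$. Then the members of $K$ have dominant strategies in the remaining game form. This follows from Lemma A.1(a), because every strategy lies in some class.

A class with several members is **uneven** if their ranges differ. If they have a common range, the class is **narrow** when that range has two elements, and **wide** when it has at least three.

A strategy $t$ of agent $k$ *forces $x$ against* a strategy $s$ of agent $d$ if $s$ and $t$ together yield $x$, whatever the other agents do. Agent $k$ **controls** $s$ if she can force every element of $\rho(s)$ against $s$.

**Claim B.1.** *Let $UD_d(P)$ be uneven.*

*(a) If $s\in UD_d(P)$, $|\rho(s)|\ge3$ and $\rho(s)\cap X_d(P)\neq\emptyset$, then some agent controls $s$.*

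*(b) If $k\ne d$ is active at a profile with $R_d=P$ and $R_k=Q$, then some $t^*\in UD_k(Q)$ forces $\max_QU_d(P)$ against every member of $UD_d(P)$.*

*Proof.* If no agent other than $d$ is ever active when $R_d=P$, then (a) follows from (B3) and Fact 2, and (b) is vacuous. So let $k$ be active at $(P,Q,R_L)$, where $L=I\setminus\{d,k\}$.

*Step 1. No $z\in X_d(P)$ belongs to $g(UD_d(P),UD_k(Q),S_L)$.*

On the box, the menu of any $j\in L$ depends only on $s_k$. Since some member of $UD_d(P)$ excludes $z$, this menu never contains $z$. Moving $z$ to the top of $R_j$ therefore leaves $k$ active.

Do this for each $j\in L$ in turn. In the final box the outcome does not depend on $s_d$, so it is never $z$. As all members of $L$ now rank $z$ first, (S1) gives the assertion.

*Step 2. Agent $k$ controls every $s$ as in (a).*

This is trivial if $L$ is empty. Otherwise freeze $s$, merge $L$, and take $z\in\rho(s)\cap X_d(P)$. In this two-agent system $k$ can exclude $z$, by Step 1. If she does not control $s$, there is therefore a dispute. Let side $J$ lead it, with $x\to_Jy$.

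Consider any $Q'$ with $X_J(Q')\ne\emptyset$ in this system. On $UD_d(P)\times UD_J(Q')$, the menu of the other side depends on a member of $J$. By Lemma A.1(c), it does not depend on $s_d$. So it never contains $z$, and $z\notin U_J(Q')$.

By (A4), this applies to some $Q'$ with top $x$. Hence $z\ne x$, and $J$ can exclude $z$. Lemma A.4 now gives $x\to_Jz$. But then $z\in X_J(Q'')$ for some $Q''$, contrary to the previous paragraph. This proves (a).

*Step 3. Proof of (b).*

The box at $(P,Q,R_L)$ contains at least two outcomes, and both lie in the range of every member of $UD_d(P)$. Choose a member $s$ whose range meets $X_d(P)$. Then $|\rho(s)|\ge3$, so $k$ controls $s$.

Let $q=\max_QU_d(P)$. By (S1), $q\in g(UD_d(P),UD_k(Q),S_L)$. By Step 1, $q\notin X_d(P)$, so $q\in\rho(s)$. Thus $k$ can force $q$ against $s$. By (S1), she can do so with some $t^*\in UD_k(Q)$.

On the box, the menu of any $j\in L$ is a nonconstant function of $s_k$ alone, and it equals $\{q\}$ at $t^*$. Moving $q$ to the bottom of $R_j$ therefore leaves $k$ active. Do this for each $j\in L$ in turn. In the final box, $t^*$ yields $q$ against every member of $UD_d(P)$. Since all members of $L$ rank $q$ last, (S1) shows that it does so for every $s_L\in S_L$. ∎

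**Claim B.2.** *Let $UD_d(P)$ be wide, with common range $B$. Each member $s$ is controlled by an agent $j(s)$, and distinct members have distinct controllers. If $j=j(s)$ plays a member of $UD_j(R_j)$, then $s$ yields $\max_{R_j}B$.*

*Proof.* Take distinct $s,s'\in UD_d(P)$. They yield different outcomes $x$ and $y$ in some box, where $d$ is active. Fix preferences $Q=(x,y,\dots)$ and $Q'=(y,x,\dots)$ on $B$.

For each $j\ne d$ in turn, replace $R_j$ by $Q$ if she prefers $x$ to $y$, and by $Q'$ otherwise. The best elements of her menus at $s$ and $s'$ remain $x$ and $y$. We obtain a partition $(K,K')$ of $I\setminus\{d\}$ with the following property: when $K$ has preference $Q$ and $K'$ has preference $Q'$, $s$ yields $x$ and $s'$ yields $y$ throughout the box. Call any such partition a *split*. Both parts are nonempty, by Lemma A.1(a) and $\rho(s)=\rho(s')=B$.

Given a split, let $\Gamma$ and $\Gamma'$ be the systems with sides $K,K'$ obtained by freezing $s$ and $s'$. Lemma A.1(c) implies:

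$(*)$ If the members of a class of one side have different ranges in $\Gamma$ or in $\Gamma'$, then each member has the same range in $\Gamma$ as in $\Gamma'$.

*Step 1. Side $K$ can enforce $x$ in $\Gamma$, and side $K'$ can enforce $y$ in $\Gamma'$.*

By Lemma A.1(a), each member of $UD_K(Q)$ excludes $y$ in $\Gamma$ but not in $\Gamma'$. Each member of $UD_{K'}(Q')$ excludes $x$ in $\Gamma'$ but not in $\Gamma$.

So $d$ remains active if $K$ alone switches to any preference with top $x$. The menu of $K'$ then depends only on $s_d$. Hence, in $\Gamma$, the set $X_K$ is empty at every preference with top $x$. In the same way, $X_{K'}$ is empty at every preference with top $y$.

By (A4) and Lemma A.3, $(x,y)$ is not a dispute in $\Gamma$. Since $K$ can exclude $y$, it can enforce $x$. The other assertion is symmetric.

*Step 2. Side $K$ can enforce all of $B$ in $\Gamma$, and side $K'$ can enforce all of $B$ in $\Gamma'$.*

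Suppose that $K$ can enforce $u$ in $\Gamma$ and $K'$ can enforce $v\ne u$ in $\Gamma'$. If $K$ cannot enforce some $w\ne v$ in $\Gamma$, then $(w,v)$ is a dispute in $\Gamma$.

If $K$ leads it, then (A4) and $(*)$ show that $K$ can exclude $v$ in $\Gamma'$, which is false. If $K'$ leads it, then $(*)$ applies to a class of $K'$ with top $v$. Some member of this class enforces $v$ in $\Gamma'$, and therefore in $\Gamma$. This is impossible, since $K$ can enforce $u$ there.

So $K$ can enforce every element of $B\setminus\{v\}$ in $\Gamma$. Symmetrically, $K'$ can enforce every element of $B\setminus\{u\}$ in $\Gamma'$. Apply this first to $(u,v)=(x,y)$, and then to $(x,z)$ and $(z,y)$ for a third alternative $z\in B$.

*Step 3. Single agents control $s$ and $s'$.*

Choose $t'\in UD_{K'}(Q')$ that enforces $y$ in $\Gamma'$. The pair $(s',t')$ determines the outcome. So no member of $K$ is ever active when $d$ has preference $P$ and $K'$ has preference $Q'$. By Step 2, (B3) and Fact 2, some $j\in K$ can enforce all of $B$ once $s$ and $t'$ are fixed.

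Give $j$ preference $Q$, and give all agents other than $d$ and $j$ preference $Q'$. In this box, against $t'$, strategy $s$ yields $x$ and $s'$ yields $y$. So $d$ is active, and $(\{j\},I\setminus\{d,j\})$ is a split. By Step 2, $j$ controls $s$. Symmetrically, some $j'\in K'$ controls $s'$. Thus $j\ne j'$, and no strategy with range $B$ can have two controllers.

Finally, suppose that some $k\ne d$ is active at a profile with $R_d=P$. One of $j,j'$ differs from $k$, and her menu must be a nonconstant function of $s_k$ alone. But it always equals $B$ at the strategy she controls. So no such $k$ exists, and Lemma A.1(a) gives the last assertion. ∎

**Claim B.3.** *If $d$ has a wide class, the mechanism is a delegation mechanism with delegate $d$.*

*Proof.* Let $UD_d(P)$ be wide with range $B$, and let $k\ne d$. Choose distinct members $s,s'$ with $j=j(s)\ne k$. Since $j$ controls $s$, the range of every strategy of $k$ contains $B$. So $k$ has no narrow class, and $E_k=\emptyset$.

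If $k$ has a wide class, some member $t$ has a controller other than $j$. By Claim B.2, the outcome under $t$ does not depend on $j$'s strategy. This contradicts $j$'s control of $s$.

Suppose $k$ has an uneven class. Then she can exclude some $z\notin B$, so $|A|\ge4$. By Lemmas A.5 and A.6, she leads all disputes against $-k$. Let $p=\operatorname{top}(P)\in B$ and $w\in B\setminus\{p\}$. Then $w\to_kz$, so $UD_k(Q)$ is uneven for some $Q$ with top $w$.

Since $j\ne k$, there is a profile with $R_d=P$ and $R_k=Q$ at which $j(s)$ and $j(s')$ have different best elements in $B$. Agent $d$ is active there. By Claim B.1(b), applied to $k$'s class, some member of $UD_d(P)$ forces $p$ against all of $UD_k(Q)$. But by Claim B.2, every member yields $w$ when all agents other than $d$ have preference $Q$.

So all classes of $k$ are singletons. ∎

**Claim B.4.** *If there are disputes between $d$ and $-d$, and $d$ leads them all, the mechanism is a delegation mechanism with delegate $d$.*

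*Proof.* Let $Y\ne\emptyset$ be the set of alternatives that $d$ can exclude. By (A4) she has an uneven class, so by Claim B.3 no other agent has a wide class.

Suppose that $UD_k(Q)$ has several members for some $k\ne d$. Put $q=\operatorname{top}(Q)$ and $L=I\setminus\{d,k\}$. By (B2), $q\notin E_k$. Call $w$ *unstable* if
$$w\in M_d(t,s_L)\setminus M_d(t',s_L)\quad\text{for some }t,t'\in UD_k(Q)\text{ and }s_L\in S_L.$$
By (B1), some alternative is unstable.

Given such $w$ and $s_L$, choose $R_L$ at which the strategies in $s_L$ are undominated. For every $P$ with top $w$, agent $k$ is active at $(P,Q,R_L)$, and $w$ occurs in that box. Therefore
$$w\notin E_d,\qquad w\notin X_d(P)\ \text{ whenever }\operatorname{top}(P)=w.\tag{1}$$

*Case 1: no unstable $w$ satisfies $Y=\{w\}$.*

Let $w$ be unstable, and take any $y\in Y\setminus\{w\}$. Then $w\to_dy$, and by (1) and (A4) this means $w\triangleright_dy$. So $y\in X_d(P)$ for every $P=(w,y,\dots)$. By Claim B.1(b), for each such $P$ some $t^*\in UD_k(Q)$ forces $\max_QU_d(P)$ against all of $UD_d(P)$.

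If $y=q$, then $t^*$ would force $q$ against a strategy that excludes it. Hence $q\notin Y\setminus\{w\}$. It follows that $q\in U_d(P)$, so the alternative that $t^*$ forces is $q$. If $q\ne w$, choose $P=(w,y,\dots,q)$. By (S1) for agent $d$, the strategy $t^*$ then enforces $q$, contrary to $q\notin E_k$.

So $q$ is the only unstable alternative. Moreover, $q\in M_d(t^*,s_L)$ for all $s_L$. Hence, for every other $t\in UD_k(Q)$ and every $s_L$,
$$M_d(t^*,s_L)=M_d(t,s_L)\cup\{q\}.$$
By (B1), $t^*$ yields $q$ whenever $t$ and $t^*$ yield different outcomes. So $t^*$ dominates $t$, a contradiction.

*Case 2: $Y=\{z\}$ and $z$ is unstable.*

Let $t,t',s_L,R_L$ be as above, for $w=z$. Every range of $d$ contains $A\setminus\{z\}$. For each $u\ne z$, the pair $(u,z)$ is therefore a dispute, and $u\sqsubseteq_dz$ fails. So $u\triangleright_dz$, and
$$z\in X_d(P),\qquad U_d(P)=A\qquad\text{for every }P=(u,z,\dots).\tag{2}$$

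If some $u$ were missing from $M_d(t,s_L)$, then for $P=(u,z,\dots)$ agent $k$ would be active at $(P,Q,R_L)$, and $z$ would occur in that box. This contradicts (2). So $M_d(t,s_L)=A$. The class $UD_k(Q)$ is thus not narrow, and must be uneven. By Claim B.1(a), some agent $l$ controls $t$.

We show that $l=d$. Suppose $l\in L$. If $l$ is not active at any profile $(P,Q,R_L)$, then $g(s_d,t,s_L)=\operatorname{top}(R_l)$ for all $s_d$, contrary to $M_d(t,s_L)=A$. If she is active at one such profile, then by Claim B.1(b) she can force $\operatorname{top}(R_l)$ against all of $UD_k(Q)$. By Lemma A.1(b), $k$ is then not active at any profile $(P,Q,R_L)$. But $k$ is active when $\operatorname{top}(P)=z$. So $d$ controls $t$.

Now let $v=\max_Q(A\setminus\{z\})$, so that $q\in\{z,v\}$. Choose $u\notin\{z,v\}$ and $P=(u,z,\dots,v)$. Consider the profile at which $d$ has preference $P$ and everyone else has preference $Q$.

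Agent $k$ is not active. Otherwise, by Claim B.1(b), she could force $q$ against all of $UD_d(P)$. For $q=z$ this contradicts (2). For $q=v$ it implies $q\in E_k$, by (S1).

Agent $d$ is not active either. Otherwise, by Claim B.1(b), some $s\in UD_d(P)$ would force $u$ against all of $UD_k(Q)$. This contradicts (S1), since $v\in\rho(s)$ and $Q$ ranks $v$ above $u$.

As $d$ controls $t$ and is not active, $t$ yields $u$ throughout the box. As $k$ is not active, the whole box yields $u$. But $q\in U_d(P)$, so $q$ occurs in the box by Lemma A.1(a) with $J=I\setminus\{d\}$. Since $q\ne u$, this is a contradiction. ∎

From now on, assume that the mechanism is not a delegation mechanism.

**Claim B.5.** *After relabeling, $A=\{a,b,c\}$, and for $i=1,2$ we have $E_i=\{a\}$, $c\to_ib$ and $c\to_{-i}b$.*

*Proof.* By Claim B.3 there is no wide class. Suppose that a side $J$ leads a dispute in some division of the agents into two sides. By (A4), some $Q$ has $X_J(Q)\ne\emptyset$ and $|U_J(Q)|\ge3$. Some $j\in J$ then has several undominated strategies at $Q$, and $U_j(Q)\supseteq U_J(Q)$. Her class is not narrow. Thus a side that leads a dispute contains an agent with an uneven class.

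Next, consider any agent $k$ with a class that is not a singleton. The class is narrow or uneven, so she can exclude some alternative. By (B2), she cannot enforce every alternative. Hence there is a dispute between $k$ and $-k$. It follows that some agent has an uneven class.

Any agent $i$ with an uneven class leads some dispute against $-i$, by (B2) and Lemma A.6. By Claim B.4 she does not lead them all, so case (iii) of Lemma A.5 applies.

Call one such agent 1, and name the alternatives as in that case. Since side $-1$ leads a dispute, another agent, called 2, has an uneven class. Case (iii) applies to her too. We have $E_2=\{a\}$, because two agents cannot enforce different alternatives.

It remains to rule out $b\to_2c$. If this held, we would have $b\in X_1(P)$ for some $P$ with top $c$, and $c\in X_2(Q)$ for some $Q$ with top $b$. Consider the menu of $I\setminus\{1,2\}$ on $UD_1(P)\times UD_2(Q)$. By (S1), it contains $c$ at some point and $b$ at some point. Agent 2 can remove $c$ and agent 1 can remove $b$, each within her class. So the menu depends on both agents, contrary to Lemma A.1(c). ∎

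**Completing the proof of Theorem 1.** Part 1 follows from Claim B.5. For part 2, we reconstruct the mechanism.

Put $L=\{3,\dots,n\}$. For $i=1,2$, let $P_i=cba$ if $c\triangleright_ib$, and let $P_i=cab$ if $c\sqsubseteq_ib$. In either case $b\in X_i(P_i)$. Each of the two agents has a strategy $a$ that enforces $a$, and it is dominant when she ranks $a$ first.

*Step 1. The strategies $c_i^-$.*

Suppose a member of $UD_i(P_i)$ has range $\{a,b\}$. Then $c\in X_i(P_i)$. By (A3) and (A4), $c\sqsubseteq_{-i}b$ fails. By (A2), $b\notin X_{-i}(cba)$, so $c\triangleright_{-i}b$ fails too. This contradicts Claim B.5.

Since every range of $i$ contains $a$, every member with $b$ in its range therefore has range $A$. By Claim B.1(a) it has a controller. The controller must be agent $3-i$, who can enforce $a$. By (B1) there is exactly one such member, which we call $c_i^-$. It always gives agent $3-i$ the menu $A$.

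*Step 2. Agent 2's class at $cba$.*

By Lemma A.1(c), we may number the two agents so that the menu of $L$ on $UD_1(P_1)\times UD_2(P_2)$ does not depend on agent 2's strategy. By (S1), some member of $UD_2(P_2)$ forces $c$ against $c_1^-$. Hence all members do.

A member that excludes $b$ thus always gives agent 1 the menu $\{a,c\}$. By (B1) there is exactly one such member, which we call $c_2^+$. Its existence rules out $c\sqsubseteq_2b$. So $P_2=cba$ and $UD_2(cba)=\{c_2^+,c_2^-\}$.

*Step 3. Agent 1 ranks $b$ first.*

Agent 2 is then active whenever her preference is $cba$. Against $(c_2^+,c_2^-)$ and every $s_L$, members of $UD_1(bac)$ therefore yield $(a,b)$, and members of $UD_1(bca)$ yield $(c,b)$. By (S1), they always give agent 2 the menus $\{a,b\}$ and $A$, respectively. By (B1), both classes are singletons. Call their members $b_1^+$ and $b_1^-$.

*Step 4. Agent 2 ranks $b$ first.*

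Let $\operatorname{top}(Q)=b$. Agent 1 is active at every profile $(P_1,Q,R_L)$. So all members of $UD_2(Q)$ give the same outcomes against $UD_1(P_1)$, and they yield $b$ against $c_1^-$.

At any $s_L$, the menu that such a member gives agent 1 contains $a$ and $b$. By (S1), it contains $c$ exactly when $c$ results against some member of $UD_1(P_1)$. Thus all members give the same menus, and the class is a singleton by (B1).

Call the dominant strategies at $bac$ and $bca$ respectively $b_2^+$ and $b_2^-$. They may coincide. Both $b_1^+$ and $b_1^-$ yield $b$ against them.

*Step 5. Agent 1 ranks $c$ first.*

Let $s\in UD_1(P)$, where $\operatorname{top}(P)=c$. Both $c_2^+$ and $c_2^-$ always offer $c$, so agent 2 is not active at any profile $(P,cba,R_L)$. Both strategies therefore yield $\max_{cba}M_2(s,s_L)$ against $(s,s_L)$. Since $c_2^+$ excludes $b$, this menu is $\{a\}$, $\{a,c\}$ or $A$.

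Together with Step 3, this shows that $c_2^+$ is dominant at $cab$. We have now found all strategies of agent 2: they are $a,b_2^+,b_2^-,c_2^+,c_2^-$. Against them, $b_1^+$ and $b_1^-$ give rows $b^+$ and $b^-$ of Mechanism A. At each $s_L$, the strategy $s$ gives row $a$, $c^+$ or $c^-$, according as the menu is $\{a\}$, $\{a,c\}$ or $A$.

*Step 6. If $s$ ever gives row $c^-$, then $s=c_1^-$.*

If $b\in X_1(P)$, then agent 2 controls $s$, as in Step 1. So $s$ always gives row $c^-$.

Suppose $b\notin X_1(P)$. Then $P\ne P_1$. Also $P\ne cab$, because by (S1) some member of $UD_1(cab)$ excludes $b$. Hence $P=cba$, $P_1=cab$ and $c\sqsubseteq_1b$. It follows that $UD_1(P_1)=\{a,c_1^-\}$. By Step 4, $b_2^-$ excludes $c$, so row $c^+$ never occurs. Thus $s$ gives only rows $a$ and $c^-$. Unless $s=c_1^-$, it is dominated by $c_1^-$.

*Step 7. The ratifiers.*

Each remaining strategy of agent 1 is described by a function $f:S_L\to\{0,1\}$, not identically zero. It gives row $c^+$ where $f=1$ and row $a$ where $f=0$. No two of these functions are comparable, since the smaller would be dominated at both preferences with top $c$.

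Every class of agent 1 has a member under which the outcome does not depend on $s_L$. This is clear when $a$ or $b$ is ranked first. When $c$ is ranked first, take a member that is at least as good as $c_1^-$. It always yields $c$ against $c_2^+$, so it is $c_1^-$ or has $f\equiv1$.

Hence no member of $L$ is ever active, and all have dominant strategies. Their menus are singletons or $\{a,c\}$. So each has at most two strategies: one that is dominant when she prefers $c$ to $a$, and one that is dominant otherwise. Label them 1 and 0. Dominance implies that every $f$ is nondecreasing. The mechanism is a ratification mechanism. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 2

**Proof of Theorem 2.** For two strategies of an agent, write $s\le s'$ if the outcome under $s$ is never larger than the outcome under $s'$.

*Sufficiency.* Let $h\in H_i^0$ lie below $h'\in H_i^1$ on their common domain. We claim that $(0,h)\le(1,h')$. Fix the others' strategies. The inequality is immediate if $\varphi(0,\theta_{-i})=0$ or $\varphi(1,\theta_{-i})=1$. Otherwise both profiles are ties with the same arbiter. If the arbiter is $i$, use $h\le h'$. If not, use the monotonicity of the arbiter's function.

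So every strategy is dominated or duplicated by one with a sincere vote, or is itself sincere. Distinct strategies with the same vote are incomparable. Up to duplicates, the undominated strategies are therefore exactly those with a sincere vote. Once the votes are fixed, only the arbiter matters, and Fact 1 applies.

*Necessity.* Let $C_i^v$ be the class of agent $i$ when she prefers $v$. Attach vote $v$ to its members, listing a strategy twice if it lies in both classes. Every member of $C_i^0$ lies below some member of $C_i^1$, and every member of $C_i^1$ lies above some member of $C_i^0$.

If the outcome is constant on the box at $\theta$, let $\varphi(\theta)$ be that outcome. Otherwise put $\varphi(\theta)=\frac12$, and let the active agent be the arbiter.

Let $\theta'$ arise from $\theta$ by raising $j$'s vote. If 1 occurs at $\theta$, it occurs at $\theta'$. If 0 occurs at $\theta'$, it occurs at $\theta$. So $\varphi$ is nondecreasing.

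Suppose that $\theta$ and $\theta'$ are ties with different arbiters $k$ and $l$. Choose a strategy of $k$ that yields 1 at $\theta$, and a strategy of $l$ that yields 0 at $\theta'$. At most one of $k,l$ equals $j$. We can therefore complete these choices to profiles $s$ and $s'$ in the two boxes with $s_{-j}=s'_{-j}$ and $s_j\le s_j'$. Then $1=g(s)\le g(s')=0$, a contradiction.

Finally, associate with each member of $C_i^v$ the function that records its outcomes at the ties that $i$ arbitrates. The order relations between $C_j^0$ and $C_j^1$, for $j\neq i$, make this function nondecreasing along single changes of votes. It is then nondecreasing, since all profiles between two comparable ties are ties with the same arbiter.

Distinct members of $C_i^v$ are incomparable and differ only at these ties, so their functions are incomparable. The order relations between $C_i^0$ and $C_i^1$ give the last condition of Definition 3. ∎

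**Proof of Corollary 2.** Under a dictatorship or an appointment mechanism, undominated play selects some agent's first choice, which is efficient.

Conversely, no ratification mechanism is efficient. If agent 2 has preference $cba$ and all others have preference $bac$, then row $b^+$ and column $c^+$ yield $a$, although everyone prefers $b$. By Theorem 1, an efficient strategically simple mechanism therefore has a delegate $d$.

The classes of side $-d$ are singletons, so $d$ leads any dispute $(x,y)$ between the two sides. If $x\sqsubseteq_dy$, some strategy in $UD_d(x,\dots,y)$ excludes $x$. It gives an inefficient outcome when everyone ranks $x$ first. If $x\triangleright_dy$, some strategy in $UD_d(x,y,\dots)$ excludes $y$ and has an alternative $w\ne x$ in its range. It yields $w$ when the others share a preference $(y,w,\dots)$, although everyone prefers $y$.

So there are no disputes. By Lemma A.5, either $d$ can enforce every alternative, or every strategy of $d$ has range $A$. In the first case the mechanism is a dictatorship. In the second, it is an appointment mechanism by Fact 2. ∎
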